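# SPLITTING VARIABLES CAN TAKE A CONE FAR FROM TOTAL DUAL INTEGRALITY

Claude

*Autonomous unpublished manuscript*

Cook observed that splitting unrestricted variables need not preserve total dual integrality. We show that the loss cannot always be repaired at polynomial cost, even for homogeneous systems, where the derived polyhedron is always integer. If a totally dual integral system defines a polyhedron that maps affinely onto the cone of metrics on $n$ points, then its constraint matrix has encoding length $2^{\Omega(n^{1/5})}$. The matrix may be rational, and neither the right-hand side nor the map is counted. The same bound holds for totally dual dyadic systems.

*Total dual integrality, Hilbert bases, metric cone, extended formulations*

## 1. Introduction

Let $A_1x\le b_1$, $A_2x=b_2$ be a rational system. It is *totally dual integral* if, whenever an integral objective has a finite maximum over it, the dual linear program has an integral optimal solution. By a theorem of Hoffman [12] and Edmonds and Giles [6], such a system defines an integer polyhedron when its right-hand sides are integral.

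Cook [4] examined seven operations on linear systems. Four of them can destroy total dual integrality: scaling an inequality, adding a slack variable to a nonintegral inequality, Fourier–Motzkin elimination, and splitting an unrestricted variable into a difference of two nonnegative ones. The first three do limited harm. The derived polyhedron is an affine image of the original one, so the original system can still be used to optimize over it. We ask whether some small totally dual integral system can serve in this way after splitting.

The *size* of a fraction $a/b$ in lowest terms is $1+\lceil\log(|a|+1)\rceil+\lceil\log(b+1)\rceil$, with logarithms to base 2. The size of a matrix is the sum of the sizes of its entries. For a nonempty rational polyhedron $P$, let $\tau(P)$ be the least size of the constraint matrix of a totally dual integral system whose solution set is mapped onto $P$ by a real affine map. Counting inequalities would not detect the loss of total dual integrality, since Giles and Pulleyblank [10] showed that every rational system has a totally dual integral positive multiple.

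For a vector $d$ indexed by the unordered pairs from $n\ge3$ points, and distinct points $a,b,c$, put
$$[a,b,c]=d(a,b)+d(b,c)-d(a,c).$$
The *metric cone* $M_n$ is defined by the $O(n^3)$ triangle inequalities $[a,b,c]\ge0$. It contains the *cut vectors*, which are obtained by giving each point $a$ a label $y_a\in\{0,1\}$ and setting $d(a,b)=|y_a-y_b|$. We prove that
$$2^{\Omega(n^{1/5})}\le\tau(M_n)\le 2^{O(n^2)}. \tag{1}$$
It follows that splitting can increase $\tau$ superpolynomially, while none of Cook's other operations increases it at all. The proof also shows that $M_n$ has no small extended formulation with small subdeterminants.

It matters that $M_n$ is a cone. For a polytope, the theorem of Hoffman and Edmonds–Giles already gives an obstruction. Consider
$$0\le x_i\le\lambda\quad(i=1,\dots,n),\qquad \lambda+\sum_i2^{i-1}x_i=1.$$
This polytope has a vertex with $\lambda=1/j$ for each $j\le2^n$. If a totally dual integral system projects onto it, a common denominator of the right-hand sides is therefore divisible by every such $j$. Yet the cone over this polytope has a totally unimodular description. Thus lower bounds for polytopes do not pass to cones, whose rays can be scaled independently.

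The closest earlier work is as follows. The dual of $M_n$ is the cone of feasible multiflow problems, and it is known that multiflows can require unbounded denominators; see Lomonosov [14]. That concerns one particular description of the cone. Fiorini and Pashkovich [7] proved lower bounds for extended formulations by uncapacitated flows, a special class of totally dual integral systems. Watson [20] separated integral from real nonnegative factorizations for partial matrices. Abdi, Cornuéjols, Guenin and Tunçel [1] studied which primes are needed in the denominators of the dual solutions of a given system. On the positive side, Lancini and Pisanu [13] showed that splitting preserves box-total dual integrality of polyhedra contained in the nonnegative orthant.

Our proof takes a factorization in the manner of Yannakakis [21] and reduces it modulo a large prime. It uses several ideas from complexity theory. Lemma 3.1 constructs a design in the sense of Nullstellensatz lower bounds [3], by extrapolating probabilities as in Grigoriev's work on the knapsack problem [11]. Lemma 3.2 combines Razborov's rank method [17], in the form developed in [16] and [5], with the decomposition of rectangles used in [9] and [15]. Alekseev [2] obtained bit-size lower bounds for algebraic proofs by forcing exponentially many prime divisors.

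We need one result on random sets. A nonempty family $H$ of sets is *$\kappa$-spread* if every set $J$ is contained in at most $\kappa^{-|J|}|H|$ of its members. The following is Theorem 1.1 of Frankston, Kahn, Narayanan and Park [8], applied to such a family, whose fractional expectation-threshold is at most $1/\kappa$.

**Lemma 1.1.** *There is a constant $K$ with the following property. Let $H$ be a $\kappa$-spread family of $\ell$-element subsets of a finite set, where $\ell\ge2$. If each element is chosen independently with probability at least $K\log\ell/\kappa$, then the chosen set contains a member of $H$ with probability at least $1/2$.*

## 2. Operations

All polyhedra in this section are nonempty and rational.

### 2.1. Faces and affine images

**Proposition 2.1.** *If $P'$ is a face or an affine image of $P$, then $\tau(P')\le\tau(P)$.*

**Proof.** For an affine image, compose the two maps. If $Q$ maps onto $P$, then the preimage in $Q$ of a face of $P$ is a face of $Q$. It is obtained by setting some inequalities to equalities. This leaves the matrix unchanged, and it preserves total dual integrality by [4, Propositions 2.1 and 2.3]. □

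The proposition covers every operation in [4] except splitting, with no restriction on the coefficients. Rewriting an equality or scaling an inequality leaves the polyhedron unchanged. Setting an inequality to an equality gives a face. Slack variables, unimodular transformations and Fourier–Motzkin elimination give affine images.

### 2.2. Splitting unrestricted variables

Write the triangle inequalities as $Dd\ge0$.

**Proposition 2.2.** *The system $s-Dd=0$ is totally dual integral. If $P_n$ is the cone obtained from it by splitting the variables $s$, then $\tau(P_n)\ge\tau(M_n)$.*

**Proof.** An objective with a finite maximum has the form $(u,-uD)$. Its dual solution is $u$, which is integral when the objective is. The derived system is $s'-s''-Dd=0$, $s'\ge0$, $s''\ge0$. Its face $s''=0$ projects onto $M_n$, so Proposition 2.1 applies. □

The starting system consists of $O(n^3)$ homogeneous equations with coefficients $0,\pm1$. By (1), splitting raises $\tau$ from a polynomial in $n$ to $2^{\Omega(n^{1/5})}$.

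### 2.3. Scalar multiplication

The upper bound in (1) comes from the scaling argument of [10]. The subdeterminants of $D$ are at most $3^{n^2}$ in absolute value. Hence the least common multiple $L$ of the nonzero ones has $2^{O(n^2)}$ digits. By Cramer's rule, the basic dual solutions of the system $L^{-1}Dd\ge0$ are integral for every integral objective.

## 3. The metric cone

Throughout this section $k$ is a sufficiently large integer, and
$$N=800k^3,\qquad m=6400k^2.$$
Let $\Pi$ be the set of primes between $2^k$ and $2^{k+1}$. By the prime number theorem, $|\Pi|\ge2^k/k$. A rational number is *$p$-integral* if $p$ does not divide its denominator. Such a number has a residue in the field $\mathbb F_p$. We write $[m]=\{1,\dots,m\}$ and $(a)_j=a(a-1)\cdots(a-j+1)$.

### 3.1. A system of equations for each prime

For functions $\mu,g:\{0,1\}^N\to\mathbb F_p$, put $\langle\mu,g\rangle=\sum_z\mu(z)g(z)$. We construct a linear form that vanishes on the solutions of a system of equations, although modulo $p$ it is not a sum of functions of few variables that vanish on them.

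**Lemma 3.1.** *Let $p\in\Pi$. There are a system of equations in $N$ variables, each of the form $z_a+z_b=z_c$ with $a,b,c$ distinct, an integral linear form $f$, and a function $\mu:\{0,1\}^N\to\mathbb F_p$ with the following properties. Here $F$ is the set of $0,1$ solutions of the system.*

(i) *$f$ is a rational combination of the forms $z_a+z_b-z_c$ of the system.*

(ii) *$\langle\mu,f\rangle=1$.*

(iii) *$\langle\mu,g\rangle=0$ whenever $g$ depends on at most $2k$ variables and vanishes on $F$.*

**Proof.** Put $h=2k$. The sums $\sum_{j=0}^h\varepsilon_j(-2)^j$ with $\varepsilon_j\in\{0,1\}$ fill an interval of integers containing $0$ and $2^h$. Choose the $\varepsilon_j$ so that the sum is $p$. Define a matrix $B$, with rows and columns indexed by $0,\dots,h$, by
$$
\begin{aligned}
(B\rho)_0&=\varepsilon_0\rho_0+2\rho_1,\\
(B\rho)_j&=\varepsilon_j\rho_0+\rho_j+2\rho_{j+1}\qquad(0<j<h),\\
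(B\rho)_h&=\varepsilon_h\rho_0+\rho_h.
\end{aligned}
$$
Its row sums $b_j$ lie between 1 and 4, and for every vector $\rho$,
$$\sum_j(-2)^j(B\rho)_j=p\rho_0. \tag{2}$$
Set $\rho^*_0=1$ and solve $(B\rho^*)_j=0$ successively for $j=h,\dots,1$. By (2), this gives an integral vector with $B\rho^*=(p,0,\dots,0)$.

*The equations.* For each $t\in\{0,\dots,h\}$ take $2h$ *slots* of type $t$. Give each slot of type $t$ exactly $B_{jt}$ *ports* of class $j$. For each $j$ take $b_jh$ *sockets* of class $j$. Introduce a variable $z_*$, a variable $z_s$ for each slot $s$, and a variable $z_{\pi\omega}$ for each port $\pi$ and socket $\omega$ of the same class. Impose
$$\sum_\omega z_{\pi\omega}=z_s\quad(\pi\text{ a port of }s),\qquad \sum_\pi z_{\pi\omega}=z_*\quad(\omega\text{ a socket}). \tag{3}$$
New variables for the partial sums bring these equations to the required form. Each class has at most $32h^2$ pairs $(\pi,\omega)$, so the number of variables is at most
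$$1+2h(h+1)+96h^2(h+1)\le100h^3=N.$$
Add unused variables to make it exactly $N$.

Let $\rho_t(z)$ be the sum of $z_s$ over the slots of type $t$, minus $hz_*$, and put $f=\rho_0(z)$. Summing the port equations and the socket equations of class $j$, and comparing the sums, gives $(B\rho(z))_j=0$. Now (2) proves (i).

*Configurations.* A *configuration* consists of a set of active slots and, for each class, an injection from the ports of the active slots to the sockets. It determines a $0,1$ vector $z$: put $z_*=1$, let $z_s$ and $z_{\pi\omega}$ be the indicators, give the partial sums their values, and set the unused variables to zero. If no socket is left free, then $z\in F$. Each coordinate of $z$ is determined by the answer to at most one question of the following kinds:

- Is a given slot active?
- To which socket, if any, is a given port sent?
- Which port, if any, is sent to a given socket?

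For $r\in\{0,\dots,h\}^{h+1}$, choose a random configuration by activating $r_t$ slots of each type $t$ and then choosing the injections, all uniformly and independently. The number of free sockets of class $j$ is $b_jh-(Br)_j\ge0$.

Fix answers to at most $h$ questions, and suppose that some configuration gives these answers. They say that certain $\alpha_t$ slots of type $t$ are active and certain $\beta_t$ are inactive. They also say that, in class $j$, certain $\gamma_j$ ports of those active slots go to prescribed sockets, and certain $\eta_j$ other sockets are free. The probability of this event is
$$\prod_t\frac{(r_t)_{\alpha_t}(2h-r_t)_{\beta_t}}{(2h)_{\alpha_t+\beta_t}}\ \prod_j\frac{(b_jh-(Br)_j)_{\eta_j}}{(b_jh)_{\gamma_j+\eta_j}}. \tag{4}$$
Each answer names at most one slot or one free socket. So (4) is a polynomial in $r$ of degree at most $h$. Since $p>4h$, its coefficients are $p$-integral, as is the probability of each configuration.

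*The function $\mu$.* Let $r^*=(h,\dots,h)+\rho^*$. Lagrange interpolation on $\{0,\dots,h\}^{h+1}$ gives $p$-integral numbers $\theta_r$ such that $\sum_r\theta_r\phi(r)=\phi(r^*)$ for every polynomial $\phi$ of degree at most $h$. Let $\mu(z)$ be the residue of $\sum_r\theta_r\Pr_r[z]$.

The expectation of $f$ is $r_0-h$, which equals 1 at $r^*$. This proves (ii).

Let $g$ be as in (iii). On configurations, $g$ is a linear combination of indicators of events of the above kind, none of which contains a configuration with $z\in F$. Each such event has some $\eta_j>0$. Otherwise (4) would be positive at $r=(h,\dots,h)$, where no socket is free. Thus at $r^*$ the expression (4) has the factor
$$b_jh-(Br^*)_j=-(B\rho^*)_j\equiv0\pmod p.$$
This proves (iii). □

### 3.2. Factorizations modulo a prime

Let $E=[m]^N$ and $Y=\{0,1\}^{[N]\times[m]}$. A vector $e\in E$ selects one entry from each row of an array $y\in Y$, giving
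$$y[e]=(y_{1,e_1},\dots,y_{N,e_N})\in\{0,1\}^N.$$
The next lemma allows a small set of arrays to be discarded. This will let us treat cones, where the rays carry unknown scale factors.

**Lemma 3.2.** *Let $p,F,f$ be as in Lemma 3.1, and let $Y_0\subseteq Y$ satisfy $|Y_0|\le2^{-k/2}|Y|$. Suppose that functions $u_l:E\to\mathbb F_p$ and $v_l:Y\setminus Y_0\to\mathbb F_p$ satisfy*
$$f(y[e])=\sum_{l=1}^R u_l(e)v_l(y)\qquad(e\in E,\ y\notin Y_0), \tag{5}$$
*and that every term of the sum is zero when $y[e]\in F$. Then $R>2^{k/2}$.*

**Proof.** Suppose that $R\le2^{k/2}$. For $S\subseteq[N]$, let $F_S=\{z_S:z\in F\}$. Let $g_S(z)$ be 1 if $z_S\notin F_S$, and 0 otherwise.

*Step 1. The supports of the terms.* Put $\kappa=m/2$. Fix $l$, and start with $E'=\{e:u_l(e)\ne0\}$. As long as $|E'|>2^{-k}m^N$, choose $S\subseteq[N]$ and $\alpha\in[m]^S$, with $|S|$ as large as possible, such that
$$E''=\{e\in E':e_S=\alpha\}\quad\text{satisfies}\quad |E''|\ge\kappa^{-|S|}|E'|.$$
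Call $E''$ a *piece* with *core* $S$, and remove it from $E'$.

Since $|E''|\le m^{N-|S|}$, we have $|S|<k$. By the maximality of $|S|$, the sets $\{(i,e_i):i\notin S\}$, for $e\in E''$, form a $\kappa$-spread family. No pair $(S,\alpha)$ is used twice, so there are at most $(Nm+1)^k$ pieces for each $l$. Let $E_1$ consist of the vectors of $E$ that are not left in $E'$ at the end of any of these $R$ processes. Then
$$|E_1|\ge(1-2^{-k/2})m^N. \tag{6}$$

For each piece, with core $S$, and each $\zeta\in F_S$, fix $z\in F$ with $z_S=\zeta$. Call $y$ *exceptional* for this choice if no $e$ in the piece has $y_{i,e_i}=z_i$ for all $i\notin S$.

For uniformly random $y$, the set $\{(i,j):i\notin S,\ y_{ij}=z_i\}$ contains each pair independently with probability $1/2$. Let $t=\lceil k\log(Nm+1)\rceil+2k$. This random set can be coupled to contain $t$ independent random sets, each with inclusion probability $1/(2t)$. We have $2tK\log N=O(k\log^2k)\le\kappa$. Lemma 1.1 therefore shows that $y$ is exceptional with probability at most $2^{-t}$.

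Let $Y_1$ consist of the arrays outside $Y_0$ that are not exceptional for any choice. Then
$$\frac{|Y\setminus Y_1|}{|Y|}\le2^{-k/2}+R(Nm+1)^k2^k2^{-t}\le2\cdot2^{-k/2}. \tag{7}$$
If $e$ lies in a piece for $l$ with core $S$, then
$$v_l(y)=v_l(y)\,g_S(y[e])\qquad(y\in Y_1). \tag{8}$$
Indeed, if $y[e]_S\in F_S$, then some $e'$ in the same piece has $y[e']\in F$. As $u_l(e')\ne0$, this forces $v_l(y)=0$.

*Step 2. Degrees.* For $g:\{0,1\}^N\to\mathbb F_p$, put
$$\tilde g(z)=(-1)^{z_1+\dots+z_N}\mu(z)g(z).$$
By Möbius inversion, the coefficient of $\prod_{i\in I}z_i$ in the multilinear polynomial representing $\tilde g$ is
$$(-1)^{|I|}\Big\langle\mu,\ g\cdot\prod_{i\notin I}(1-z_i)\Big\rangle.$$
By Lemma 3.1(ii), $\tilde f$ has degree $N$. If $|S|\le k$ and $|I|\ge N-k$, then $g_S\prod_{i\notin I}(1-z_i)$ depends on at most $2k$ variables and vanishes on $F$. So by Lemma 3.1(iii), $\tilde g_S$ has degree less than $N-k$.

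Let $V$ be the space of functions $Y\to\mathbb F_p$ spanned by the monomials with at most one variable from each row. Let $W$ be spanned by those of degree less than $N-k$. Since $N/m=k/8$ and $\binom Nj\le(3N/j)^j$,
$$\dim V=(m+1)^N\le2^{k/4}m^N,\qquad \dim W=\sum_{j>k}\binom Nj m^{N-j}\le2^{-k}m^N. \tag{9}$$

The functions $y\mapsto\tilde f(y[e])$, for $e\in E_1$, belong to $V$. Each has exactly one monomial of degree $N$, and these monomials are distinct. The functions therefore span a space $U$ of dimension $|E_1|$.

For $e\in E_1$ and $y\in Y_1$, equations (5) and (8) give
$$\tilde f(y[e])=\sum_{l:\,u_l(e)\ne0}u_l(e)\,v_l(y)\,\tilde g_{S(l,e)}(y[e]),$$
where $S(l,e)$ is the core of the piece for $l$ that contains $e$. Hence the restriction of $U$ to $Y_1$ lies in $\sum_l v_l\cdot W|_{Y_1}$. By (9), it has dimension at most $2^{-k/2}m^N$.

*Step 3. The effect of restriction.* Choose $Z\subseteq Y$ with $|Z|=\dim V$ such that every function in $V$ is determined by its values on $Z$. The space $V$ is invariant under each substitution $y_{ij}\mapsto1-y_{ij}$. So every translate of $Z$ modulo 2 has the same property.

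By (7) and averaging, some translate has at most $2\cdot2^{-k/2}\dim V$ points outside $Y_1$. A function in $V$ that vanishes on $Y_1$ is determined by its values at those points. By (9), such functions form a space of dimension at most $2\cdot2^{-k/4}m^N$. Together with (6) and Step 2, this gives
$$1-2^{-k/2}\le2^{-k/2}+2\cdot2^{-k/4},$$
which is false for $k\ge8$. □

### 3.3. Replacing the map

The map in the definition of $\tau$ is arbitrary. We replace it by an integral map that scales each cut vector by a number with few prime factors.

**Lemma 3.3.** *Let $A$ be a rational matrix of size $\sigma$, let $q$ be the product of its denominators, and let $C=\{x:Ax\le0\}$. Suppose that some real linear image of $C$ lies in $M_n$ and contains all cut vectors. Then there is an integral matrix $T$ with $TC\subseteq M_n$ and the following property. For every cut vector $\delta$ there are an integral vector $x^\delta\in C$ and a positive integer $\lambda_\delta$ such that*
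$$Tx^\delta=\lambda_\delta\delta,\qquad \log(q\lambda_\delta)\le5n^4\sigma^2.$$

**Proof.** The matrix $A$ has at most $\sigma$ columns, and $q\le2^\sigma$. Multiply each row by the product of its denominators. A row of size $s$ becomes an integral row of $\ell_1$-norm at most $2^s$. So all subdeterminants of the resulting matrix are at most $2^\sigma$ in absolute value. By Cramer's rule, $C$ is generated by a finite set $G$ of integral vectors whose entries obey the same bound.

For $\delta=0$, take $x^\delta=0$ and $\lambda_\delta=1$. A nonzero cut vector $\delta$ spans an extreme ray of $M_n$, since a member of $M_n$ that vanishes within both sides of the cut is constant across it. The given map therefore sends some $x^\delta\in G$ to a positive multiple of $\delta$.

Consider the following conditions on a matrix $T$:
$$Tx\in M_n\quad(x\in G),\qquad Tx^\delta\in\{\lambda\delta:\lambda\ge1\}\quad(\delta\ne0).$$
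A positive multiple of the given map satisfies them. They form a linear system in at most $\nu=n^2\sigma$ unknowns, with integral data bounded by $2^\sigma$ in absolute value. By Cramer's rule, applied to a minimal face, there is a rational solution whose numerators over a common positive denominator are at most $\nu!\,2^{\sigma\nu}$ in absolute value.

Multiplying by that denominator preserves the conditions and makes $T$ integral. Then each $\lambda_\delta$ is a positive integer, and
$$q\lambda_\delta\le2^\sigma\cdot\sigma2^\sigma\cdot\nu!\,2^{\sigma\nu}\le2^{5\nu^2}.\qquad\square$$

### 3.4. The lower bound

Let $n$ be sufficiently large, and let $k$ be the largest integer for which $Nm+1\le n$. Thus $k=\Theta(n^{1/5})$.

**Theorem 3.4.** *Let $A$ be a rational matrix of size at most $2^{k/5}$. Suppose that some real linear image of $\{x:Ax\le0\}$ lies in $M_n$ and contains all cut vectors. Then, for at least half of the primes $p\in\Pi$, there is an integral vector $w$ such that*
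$$uA=w,\qquad u\ge0$$
*has a solution, but no $p$-integral solution.*

**Proof.** Let $\sigma$ be the size of $A$, and apply Lemma 3.3. Name one of the $n$ points $0$, and identify $Nm$ others with $[N]\times[m]$. An array $y\in Y$ labels these $Nm$ points. Give all remaining points the label 0, and let $\delta_y$ be the resulting cut vector. Write $x^y$ and $\lambda_y$ for the corresponding vector and integer from the lemma.

Each $q\lambda_y$ has at most $5n^4\sigma^2$ prime factors. By averaging, for at least half of the primes $p\in\Pi$, the set $Y_0=\{y:p\text{ divides }q\lambda_y\}$ satisfies
$$\frac{|Y_0|}{|Y|}\le\frac{10n^4\sigma^2}{|\Pi|}\le10n^4k\,2^{-3k/5}\le2^{-k/2}.$$
Fix such a prime. Suppose that every integral vector in the cone generated by the rows of $A$ is a nonnegative $p$-integral combination of them. Take the equations, $F$ and $f$ from Lemma 3.1.

Fix $e\in E$, and abbreviate the point $(i,e_i)$ to $i$. Define an integral linear form on $M_n$ by
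$$f_e(d)=f\big(d(0,1),\dots,d(0,N)\big).$$
For each equation $z_a+z_b=z_c$ of the system we have the identity
$$2\big(d(0,a)+d(0,b)-d(0,c)\big)=[0,a,c]+[0,b,c]+[a,0,b]-[a,c,b]. \tag{10}$$
The $0,1$ solutions of this equation are $(0,0,0)$, $(1,0,1)$ and $(0,1,1)$. For each of them, all four brackets vanish on the corresponding cut vector.

Let $s_e$ be the sum of the four brackets, all with coefficient $+1$, over all equations of the system. By (10) and Lemma 3.1(i), $f_e$ is a rational combination of these brackets. So for a large integer $L$, the integral form
$$c_e=f_e+pL\,s_e$$
is a nonnegative combination of them. It is therefore nonnegative on $M_n$, and
$$c_e(\delta_y)\equiv f(y[e])\pmod p,\qquad c_e(\delta_y)=0\ \text{ if }y[e]\in F. \tag{11}$$

The integral form $-c_eT$ is nonpositive on $\{x:Ax\le0\}$. By Farkas' lemma and our supposition, $-c_eT=u(e)A$ for a nonnegative $p$-integral vector $u(e)$. For $y\notin Y_0$, the vector $v(y)=-Ax^y/\lambda_y$ is also nonnegative and $p$-integral. Moreover,
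$$\sum_l u_l(e)v_l(y)=c_eTx^y/\lambda_y=c_e(\delta_y).$$
If $y[e]\in F$, this sum of nonnegative terms is zero by (11), so every term is zero. Reduction modulo $p$ now gives a factorization as in Lemma 3.2. It has one term for each row of $A$, and hence at most $2^{k/5}$ terms. This is a contradiction. □

A system is *totally dual dyadic* [1] if the optimal dual solutions in the definition of total dual integrality are allowed to have powers of 2 as denominators.

**Corollary 3.5.** *Let $P\subseteq M_n$ be a polyhedral cone that contains all cut vectors. Suppose that $P$ is a real affine image of the solution set of a rational system $A_1x\le b_1$, $A_2x=b_2$. The constraint matrix has size greater than $2^{k/5-1}$ in each of the following cases:*

(i) *the system is totally dual integral;*

(ii) *the system is totally dual dyadic;*

(iii) *the matrix is integral, and all its subdeterminants are at most $2^k$ in absolute value.*

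*In particular, $\tau(P_n)\ge\tau(M_n)\ge2^{\Omega(n^{1/5})}$.*

**Proof.** Let $A$ consist of the rows of $A_1$, $A_2$ and $-A_2$. Its size is at most twice that of the constraint matrix. The solution set is the sum of a polytope and the cone $\{x:Ax\le0\}$ [19, §8.2]. So the linear part of the affine map sends this cone onto the recession cone of $P$, which is $P$ itself.

Let $w$ be an integral vector in the cone generated by the rows of $A$. It has a finite maximum over the system. In cases (i) and (ii), an optimal dual solution gives $uA=w$, $u\ge0$, with denominators that are powers of 2. In case (iii), a basic solution has denominators at most $2^k$. In each case $u$ is $p$-integral for every $p\in\Pi$. By Theorem 3.4, $A$ has size greater than $2^{k/5}$. The last assertion follows from (i) and Proposition 2.2. □

The exponents in (1) do not match, and we leave two further questions open. Proposition 2.2 splits many variables. Can splitting a single variable of a homogeneous system increase $\tau$ superpolynomially? Also, Corollary 3.5 bounds the encoding length. Must a cone that maps linearly onto $M_n$ have superpolynomially many inequalities in its minimal integral totally dual integral system [18], however large the coefficients are?
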